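\documentclass{amsart}
\usepackage{amssymb,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}
\newcommand{\F}{\mathbb F}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\Klin}{K_{\mathrm{lin}}}
\newcommand{\Kpoly}{K_{\mathrm{poly}}}

\title{The Price of Straggler Tolerance in Long Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A matrix multiplication algorithm with $R$ entry products can be turned into a
code that is decodable from any $2R-1$ workers, however many workers there are.
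We show that a constant-factor loss of this kind is unavoidable for long products.

Multiply an $\ell\times m$ matrix by an $m\times n$ matrix over an infinite field,
where $\ell$ and $n$ are large and $m$ is sufficiently large in terms of them.
The bilinear rank is then $R=(1+o(1))(\ell+n)m$. Our two results are as follows.
(A) Among polynomial codes decoded by interpolating the whole product polynomial,
the optimal recovery threshold is $(1+o(1))(\sqrt\ell+\sqrt n)^2m$.
For $\ell=n$ this is $(2-o(1))R$, and for any other fixed aspect ratio it
improves on $2R-1$.
(B) In characteristic zero, every linear code with at least $4^{(\ell+n)m}$
workers has threshold at least $(\ell+n+(1-o(1))\min(\ell,n))m$.
For $\ell=n$ this is $(3/2-o(1))R$.

Both converses come from an exchange argument for vector bundles on a curve.
For polynomial codes, it shows that the rates of the two encoders add up to at
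most $1+o(1)$.
\end{abstract}

\maketitle

\section{Introduction}

Large matrix products are computed on many machines at once.
A \emph{manager} cuts the matrices into blocks, hands small products to
\emph{workers}, and assembles their answers.
Some workers, the \emph{stragglers}, answer late or never.
Coding lets the manager finish without them.
A code is judged by its \emph{recovery threshold}, the number of answers
that always suffices.

Fast algorithms save products by removing redundancy, and codes work by adding it.
This paper asks how much of the saving must be given back.

\subsection{Fast multiplication with redundancy}

Let $A$ be $\ell\times m$ and let $B$ be $m\times n$.
In a \emph{linear code}, worker $s$ returns $\alpha_s(A)\beta_s(B)$,
where $\alpha_s$ and $\beta_s$ are linear forms.
The code has threshold $K$ if every entry of $AB$ is a linear combination of
any $K$ of these products.
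The \emph{bilinear rank} $R$ is the least number of such products whose span
contains the entries of $AB$.
Let $\Klin$ be the least threshold that can be attained for every number of workers.

The usual way to serve an unlimited number of workers is a \emph{polynomial code}.
It consists of linear maps $A\mapsto f_A$ and $B\mapsto f_B$ into univariate
polynomials of degrees less than $k_A$ and $k_B$,
together with a linear map $\dec$ such that
\[ \dec(f_Af_B)=AB. \]
Each worker multiplies the values of $f_A$ and $f_B$ at its own point,
and the manager interpolates $f_Af_B$ from any $k_A+k_B-1$ answers.
Let $\Kpoly$ be the least value of $k_A+k_B-1$.
We call $\ell m/k_A$ and $mn/k_B$ the \emph{rates} of the two encoders.

The codes of \cite{YMA17} and the MatDot and PolyDot codes of \cite{DFHJCG20}
have this form.
So does the entangled polynomial code of Yu, Maddah-Ali, and Avestimehr
\cite{YMA20}, whose threshold is $\ell mn+m-1$.
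The same authors applied Lagrange interpolation to the products of an optimal
algorithm and obtained
\begin{equation}\label{eq:YMA}
  R\le \Klin\le \Kpoly\le 2R-1 .
\end{equation}
Later work extended these ideas to secure and batch computation \cite{YA20}
and to curves of higher genus \cite{FM24,LLX24}.

Wang and Duursma \cite{WD20} approached the gap in \eqref{eq:YMA} from below.
Their Pluto codes keep the products of a fast algorithm and append checksums
$uCv=(uA)(Bv)$, where $C=AB$ and $u,v$ are fixed vectors.
A checksum costs $m$ workers and is meant to absorb one straggler.
The threshold therefore starts near $R$ and climbs as more stragglers are allowed.
Is the climb a defect of these particular checksums,
or must every code move away from the rank?

Little is known in this direction.
If $\ell=1$ or $n=1$, the entangled polynomial code is optimal among linear
codes \cite[Theorem~2]{YMA20}, but fast multiplication saves nothing for those shapes.
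When both $\ell$ and $n$ are large, we know of no earlier lower bound that
exceeds $R$ by a constant factor, even for $\Kpoly$.

\subsection{Beyond the rank bound}

We answer the question for long products.
Throughout the paper,
\[ \varepsilon=8\min(\ell,n)^{-1/6}. \]

\begin{thm}\label{thm:poly}
Let the field be infinite.
\begin{enumerate}
\item[(a)] For all fixed $\ell$ and $n$,
  \[ \limsup_{m\to\infty}\Kpoly/m\le(\sqrt\ell+\sqrt n)^2. \]
\item[(b)] If $\varepsilon<1$, then for every $m$, every polynomial code satisfies
  \[ \frac{\ell m}{k_A}+\frac{mn}{k_B}\le1+\varepsilon. \]
  Consequently $\Kpoly\ge(1-\varepsilon)(\sqrt\ell+\sqrt n)^2m$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:linear}
Let the field have characteristic zero, and suppose that $\varepsilon<1$.
For every $m$, every linear code with at least $4^{(\ell+n)m}$ workers
has threshold at least
\[ \bigl(\ell+n+(1-\varepsilon)\min(\ell,n)\bigr)m. \]
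In particular, this is a lower bound on $\Klin$.
\end{thm}

For fixed $\ell$ and $n$, the rank is at most $(\ell+n+o(1))m$ as $m\to\infty$
(Proposition~\ref{pro:rank}).
Comparing this with the two theorems gives the following.

\begin{cor}\label{cor:gap}
Let $\delta>0$. Let $\ell=n$ be sufficiently large in terms of $\delta$,
and let $m$ be sufficiently large in terms of $\ell$ and $\delta$. Then
\begin{align*}
  \Kpoly&\ge(2-\delta)R    &&\text{over every infinite field},\\
  \Klin &\ge(3/2-\delta)R  &&\text{in characteristic zero}.
\end{align*}
\end{cor}

So for polynomial codes the factor $2$ in \eqref{eq:YMA} cannot be lowered,
even when all three dimensions are large.
For general linear codes we determine the factor only up to the interval $[3/2,2]$.

Several known ideas enter the proofs.
The passage from a functional to an extension of vector bundles is classical;
see \cite{Gri83,Ber92} for its relation to low rank and to secant varieties.
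Our exchange step is modeled on Dyson's transform from additive combinatorics,
whose linear version appears in \cite{HLX02}.
Harder--Narasimhan filtrations were recently used for other questions about
tensors in \cite{ALP26}.
The reduction in Section~\ref{sec:linear} is Castelnuovo's hyperplane argument.
It gives a two-space form of Freiman's $3k-4$ theorem for function fields,
whose one-space form was conjectured in \cite{BCZ18} and proved in \cite{CZ24}.

\subsection{Complexity convention}

As in \cite{YMA20,WD20}, a worker performs one entry multiplication,
and linear operations are free.
Entries may be large blocks, but all coefficients come from an infinite field $\F$.
Write
\[ \cA=\F^{\ell\times m},\quad \cB=\F^{m\times n},\quad a=\ell m,\quad b=mn. \]
A code over $\F$ is also a code over its algebraic closure.
So we take $\F$ to be algebraically closed in Sections \ref{sec:bundle}
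to~\ref{sec:linear}, where only lower bounds are proved.

\subsection{Organization of the paper}

Section~\ref{sec:fast} gives a fast algorithm for long products.
Section~\ref{sec:code} turns it into a polynomial code.
Section~\ref{sec:bundle} introduces the dense pieces of an encoder.
Section~\ref{sec:support} shows that dense pieces of the two encoders are nearly
orthogonal and deduces the rate bound.
Section~\ref{sec:linear} treats arbitrary linear codes.
Section~\ref{sec:conclusion} compares the bounds.

\section{Fast Multiplication by Divergence}\label{sec:fast}

Let $d=\ell n$, and suppose that $m=D^d$ for a positive integer $D$.
Introduce one variable $x_{ik}$ for each entry of the product,
and label the inner dimension by exponent vectors $\mu\in\{0,\dots,D-1\}^d$.
Turn the rows of $A$ and the columns of $B$ into Laurent polynomials:
\[ A_i=\sum_\mu A_{i\mu}\,x^{-\mu-\mathbf 1},\qquad
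   B_k=\sum_\mu B_{\mu k}\,x^{\mu}. \]
Let $\Res$ denote the coefficient of $x^{-\mathbf 1}$,
so that $\Res(A_iB_k)=(AB)_{ik}$.

\subsection{One checksum for all entries}

Write $\partial_{ik}$ for the formal derivative in $x_{ik}$.
By the Leibniz rule, the divergence of the array $(A_iB_k)$ is
\begin{equation}\label{eq:div}
  \sum_{i,k}\partial_{ik}(A_iB_k)
  =\sum_k\Bigl(\sum_i\partial_{ik}A_i\Bigr)B_k
  +\sum_iA_i\Bigl(\sum_k\partial_{ik}B_k\Bigr).
\end{equation}
The right side has only $\ell+n$ products.
Call them $U_tV_t$, for $0\le t<\ell+n$.
Each $U_t$ is linear in $A$ and has exponents in $[-D-1,-1]^d$.
Each $V_t$ is linear in $B$ and has exponents in $[0,D-1]^d$.

\begin{lem}\label{lem:div}
For all $i$ and $k$, we have $(AB)_{ik}=-\Res\bigl(x_{ik}\sum_tU_tV_t\bigr)$.
\end{lem}

\begin{proof}
The residue of a partial derivative is zero, in every characteristic.
Hence, for any Laurent polynomial $P$, the residue of $x_{ik}\partial_{i'k'}P$
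is $-\Res P$ if $(i',k')=(i,k)$, and is zero otherwise.
Apply this to the left side of \eqref{eq:div}.
\end{proof}

\subsection{The rank of a long product}

\begin{pro}\label{pro:rank}
For all $\ell$, $m$, and $n$,
\[ (\ell+n-1)m\le R\le(\ell+n)\bigl(m^{1/(\ell n)}+2\bigr)^{\ell n}. \]
\end{pro}

\begin{proof}
Put $D=\lceil m^{1/d}\rceil$ and pad the inner dimension with zeros.
The polynomial $x_{ik}V_t$ has degree at most $D$ in each variable.
Interpolate it on a grid of $(D+1)^d$ points $\zeta$,
with Lagrange polynomials $L_\zeta$. Then
\[ \Res(U_t\cdot x_{ik}V_t)=\sum_\zeta\zeta_{ik}\,\Res(U_tL_\zeta)\,V_t(\zeta). \]
The products $\Res(U_tL_\zeta)V_t(\zeta)$ do not depend on $(i,k)$.
There are $(\ell+n)(D+1)^d$ of them, and Lemma~\ref{lem:div} gives the upper bound.

The lower bound is the usual substitution argument.
In any algorithm, the $\alpha_s$ span $\cA^*$.
Choose $(\ell-1)m$ of them that restrict to a basis of the linear forms
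on the matrices with zero first row.
Their common kernel projects isomorphically onto the first row.
So the remaining products can multiply an arbitrary row vector by $B$.
Their forms $\beta_s$ must span $\cB^*$, which takes $mn$ products.

Remark:
That long products are cheap goes back to \cite{BD76,LR83};
see \cite{Lee26} for recent work on the rank of rectangular products.
We use this proposition as a yardstick and make no priority claim for it.
\end{proof}

Lemma~\ref{lem:div} reads the entries of $AB$ off as coefficients of a sum of
polynomial products.
The next section uses this feature to avoid Lagrange interpolation.

\section{Interleave for Distributed Computation}\label{sec:code}

The code is built in two steps.
We first multiply two polynomials with matrix coefficients,
and then fit a single long product into such a multiplication.

\subsection{Matrix polynomials}

Let $\tilde A_0,\dots,\tilde A_{p-1}$ be $\ell'\times D^d$ matrices and let
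$\tilde B_0,\dots,\tilde B_{q-1}$ be $D^d\times n'$ matrices, where $d=\ell'n'$.
Put $\nu=(D+1)^d$ and $\lambda=(\ell'+n')\nu$.

\begin{lem}\label{lem:matpoly}
There are univariate polynomials of degrees less than $p\lambda$ and $q\lambda$,
linear in $(\tilde A_i)$ and in $(\tilde B_k)$ respectively, with the following property.
For every $j$, each entry of $\sum_{i+k=j}\tilde A_i\tilde B_k$ is
the negative of a fixed coefficient of their product.
\end{lem}

\begin{proof}
Form the polynomials $U_t^{(i)}$ from $\tilde A_i$ and $V_t^{(k)}$ from $\tilde B_k$
as in Section~\ref{sec:fast}.
Number the variables $x_1,\dots,x_d$ and substitute $x_c=y^{(D+1)^{c-1}}$. Set
\[ f=\sum_{i,t}y^{i\lambda-t\nu}U_t^{(i)},\qquad
   f'=\sum_{k,t'}y^{k\lambda+t'\nu}V_{t'}^{(k)}. \]
The exponents of $f$ lie in a window of $p\lambda$ consecutive integers,
and those of $f'$ lie in $[0,q\lambda)$.

Let $e_c$ be the $c$th unit vector, and consider the coefficient of
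$y^{j\lambda}x^{-\mathbf 1-e_c}$ in $ff'$.
A monomial $x^\mu$ of $U_t^{(i)}V_{t'}^{(k)}$ contributes to it exactly when
\[ \sum_{c'=1}^d(\mu+\mathbf 1+e_c)_{c'}(D+1)^{c'-1}
   +(t'-t)\nu+(i+k-j)\lambda=0. \]
The entries of $\mu+\mathbf 1+e_c$ lie in $[-D,D]$, and $|t'-t|<\ell'+n'$.
Reading the equation from its lowest digit upward forces
$\mu=-\mathbf 1-e_c$, then $t=t'$, and then $i+k=j$.
By Lemma~\ref{lem:div}, the coefficient is the negative of the $c$th entry of
$\sum_{i+k=j}\tilde A_i\tilde B_k$.
Finally, multiply $f$ by a power of $y$ that moves its window to $[0,p\lambda)$.
\end{proof}

\subsection{Sharing the inner dimension}

Fix positive integers $p$ and $q$.
Take $\ell'=q\ell$ and $n'=pn$, so that $d=pq\ell n$, and let $m=pqD^d$.
Cut the inner dimension into $pq$ equal parts:
\[ AB=\sum_{i=0}^{p-1}\sum_{k=0}^{q-1}A^{(i,k)}B^{(i,k)}. \]
Let $\tilde A_i$ be the vertical stack of the $q$ blocks $A^{(i,k)}$,
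with $A^{(i,k)}$ in position $(i+k)\bmod q$.
Let $\tilde B_k$ consist of the $p$ blocks $B^{(i,k)}$ side by side,
with $B^{(i,k)}$ in position $(i+k)\bmod p$.

\begin{pro}\label{pro:code}
For $m=pqD^d$ there is a polynomial code with
\[ k_A=p(q\ell+pn)(D+1)^d,\qquad k_B=q(q\ell+pn)(D+1)^d. \]
\end{pro}

\begin{proof}
If $i+k=j$, the block of $\tilde A_i\tilde B_k$ in position
$(j\bmod q,\ j\bmod p)$ is $A^{(i,k)}B^{(i,k)}$.
Extract that block from $\sum_{i+k=j}\tilde A_i\tilde B_k$ and add over $j$.
The result is $AB$. Now apply Lemma~\ref{lem:matpoly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
For fixed $p$ and $q$, pad $m$ to the next number of the form $pqD^d$.
As $m\to\infty$, this multiplies $m$ by $1+o(1)$, and $(1+1/D)^d\to1$. Hence
\[ \limsup_{m\to\infty}\frac{\Kpoly}m\le\frac{(p+q)(q\ell+pn)}{pq}
   =\ell+n+\frac qp\,\ell+\frac pq\,n. \]
Let $q/p$ tend to $\sqrt{n/\ell}$.

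Remark:
The two rates tend to $q\ell/(q\ell+pn)$ and $pn/(q\ell+pn)$.
So every pair of rates with sum $1$ can be approached.
\end{proof}

The next two sections show that the sum of the rates cannot be much larger.

\section{Vector Bundle Perspective}\label{sec:bundle}

Here is the idea of the converse.
A linear functional on products of polynomials is a Hankel matrix.
A Hankel matrix of small rank is a combination of a few evaluations and derivatives.
The decoder supplies many functionals, namely $u^\top(AB)v$,
that have rank at most $m$ on the encoded subspaces.
If those subspaces are dense enough, we expect all these functionals to live on
a few common points.
That is impossible, because $AB$ depends on all of $B$.

The difficulty is that an encoder may be denser in some places than in others.
For example, the monomials in two distant intervals span a sparse space of
polynomials, yet they form the full space of sections of a bundle of rank two.
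We therefore measure density with vector bundles.
We also allow curves of any genus, which Section~\ref{sec:linear} will need.

\subsection{Codes on a curve}

Let $X$ be a smooth connected projective curve of genus $g$ with canonical bundle $\omega$.
\emph{Assume that $g=0$ or that $\F$ has characteristic zero.}

\begin{dfn}
A \emph{curve code} consists of line bundles $L_A$ and $L_B$ on $X$,
linear encoders $A\mapsto f_A\in H^0(L_A)$ and $B\mapsto f_B\in H^0(L_B)$,
and a linear map $\dec\colon H^0(L_A\otimes L_B)\to\F^{\ell\times n}$
with $\dec(f_Af_B)=AB$.
\end{dfn}

Both encoders are necessarily injective.
A polynomial code is a curve code on $\mathbb P^1$
with $h^0(L_A)=k_A$ and $h^0(L_B)=k_B$.

We use Riemann--Roch, Serre duality, and the Harder--Narasimhan filtration \cite{LeP97}.
The \emph{slopes} of a bundle are the ratios $\deg/\rk$ of the semistable
quotients in that filtration.
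If every slope of $E$ exceeds every slope of $E'$, then $\Hom(E,E')=0$.
In particular, $H^0(E)=0$ if all slopes are negative,
and $H^1(E)=0$ if all slopes exceed $2g-2$.

We also use Clifford's theorem for bundles \cite[Theorem~2.1]{BGN97}:
a semistable bundle $M$ of slope in $[0,2g-2]$ satisfies
$h^0(M)\le\frac12\deg M+\rk M$.
(For $g=0$ the range is empty.
For $g=1$ the bound holds because a nonzero section vanishes nowhere.)

\begin{lem}\label{lem:clifford}
If all slopes of $M$ lie in $[-1,2g-1]$, then $h^0(M)+h^1(M)\le(g+1)\rk M$.
\end{lem}

\begin{proof}
The left side is subadditive in exact sequences, so let $M$ be semistable.
If its slope lies in $[0,2g-2]$, combine Clifford's theorem with
$h^0-h^1=\deg M-(g-1)\rk M$.
Otherwise one of $h^0$ and $h^1$ is zero,
and Riemann--Roch bounds the other by $g\rk M$.
\end{proof}

\subsection{Dense pieces}

Fix a curve code and assume $\varepsilon<1$. Put
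\[ \eta=\min(\ell,n)^{-1/3},\qquad \kappa=m/\eta^2. \]
Then $\varepsilon=8\sqrt\eta$, $\eta<1/64$, and $\kappa\le\eta\min(a,b)$.

\begin{dfn}
A \emph{left piece} $(G,V)$ consists of a vector bundle $G$, possibly zero,
a morphism $G\to L_A$, and a subspace $V\subseteq H^0(G)$ that this morphism maps
injectively into $\{f_A:A\in\cA\}$.
We identify $V$ with a subspace of $\cA$.
\emph{Right pieces} are defined in the same way from $L_B$ and $\cB$.
For $0<\theta<1$, the \emph{score} of a piece is
\[ e_\theta(G,V)=(1-\eta)\dim V-\theta\,h^0(G)-\pi_\theta\rk G, \]
where
\[ \pi_\theta=\max(\theta,1-\theta)(g+1)+\kappa. \]
A piece is \emph{$\theta$-optimal} if no piece on the same side has a larger score.
\end{dfn}

The zero piece has score $0$.
Among pieces of nonnegative score, the triple $(\dim V,h^0(G),\rk G)$
takes finitely many values.
So optimal pieces exist.
Note that $\pi_\theta=\pi_{1-\theta}$.

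\begin{lem}\label{lem:positive}
If $(G,V)$ is $\theta$-optimal and $G\ne0$, then $\rk G\le\dim V/\kappa$,
and all slopes of $G$ are at least $2g+\kappa$.
In particular $H^1(G)=0$.
\end{lem}

\begin{proof}
The rank bound holds because the score is nonnegative.

Let $\bar G=G/G'$ be the Harder--Narasimhan quotient of least slope $\mu$,
and let $V'=V\cap H^0(G')$.
Put $h=h^0(G)-h^0(G')$.
Then $\dim V-\dim V'\le h\le h^0(\bar G)$, and optimality gives
\[ 0\le e_\theta(G,V)-e_\theta(G',V')
   \le(1-\theta)h^0(\bar G)-\pi_\theta\rk\bar G. \]
Hence $h^0(\bar G)\ge(g+1+\kappa)\rk\bar G$.
This rules out $\mu<0$, and by Lemma~\ref{lem:clifford} it rules out
$0\le\mu\le2g-1$.
So $H^1(\bar G)=0$, and Riemann--Roch gives $\mu-g+1\ge g+1+\kappa$.
\end{proof}

Next we play an optimal left piece against an optimal right piece.

\section{Low Rank, Small Support}\label{sec:support}

In the next two subsections, $(G,V)$ is a $\theta$-optimal left piece
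and $(H,W)$ is a $(1-\theta)$-optimal right piece.
A linear functional on $H^0(G\otimes H)$ induces a bilinear form on
$H^0(G)\times H^0(H)$.

\subsection{The exchange}

The following lemma is the main step.
From a functional of low rank we build two new pieces.
Their total score would be too high unless the functional has small support.

\begin{lem}\label{lem:exchange}
Suppose that $G$ and $H$ are nonzero.
Let $\phi$ be a functional on $H^0(G\otimes H)$ whose bilinear form has rank
at most $m$ on $V\times W$.
Then $\phi$ vanishes on $H^0(G\otimes H(-Z))$ for some effective divisor $Z$
of degree at most $m/\eta$.
\end{lem}

\begin{proof}
By Serre duality, $\phi$ is a class in $\Ext^1(H,\omega\otimes G^\vee)$.
Write down the extension and its dual:
\[ 0\to\omega\otimes G^\vee\to E\to H\to0,\qquad
   0\to\omega\otimes H^\vee\to\omega\otimes E^\vee\to G\to0. \]
By Lemma~\ref{lem:positive}, the two bundles on the left have no sections.
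Up to sign, both connecting maps are given by the bilinear form of $\phi$
on $H^0(G)\times H^0(H)$.
Thus $H^0(E)$ is the right kernel of that form,
and $H^0(\omega\otimes E^\vee)$ is its left kernel.
Let $r$ be its rank.

\emph{The new pieces.}
Cut the Harder--Narasimhan filtration of $E$ into three parts:
a subbundle $S$ with slopes greater than $2g-1$,
a middle subquotient $M$ with slopes in $[-1,2g-1]$,
and a quotient $Q$ with slopes less than $-1$.
Put $T=\omega\otimes Q^\vee$.
This is a subbundle of $\omega\otimes E^\vee$ with slopes greater than $2g-1$.
Since $H^1(S)=H^0(Q)=0$, and dually,
\[ h^0(E)=h^0(S)+h^0(M),\qquad h^0(\omega\otimes E^\vee)=h^0(T)+h^1(M). \]
So the maps $T\to G$ and $S\to H$ are injective on global sections, and
\begin{equation}\label{eq:codim}
  h^0(G)-h^0(T)=r+h^1(M),\qquad h^0(H)-h^0(S)=r+h^0(M).
\end{equation}
Let $V'=V\cap H^0(T)$ and $W'=W\cap H^0(S)$.
Then $(T,V')$ is a left piece, $(S,W')$ is a right piece, and
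\begin{equation}\label{eq:ranks}
  \rk T+\rk S=\rk G+\rk H-\rk M.
\end{equation}

\emph{Their scores.}
Modulo the two kernels, $\phi$ is a perfect pairing of $r$-dimensional spaces.
The images of $V$ and $W$ pair with rank at most $m$,
so their dimensions add up to at most $r+m$.
The spaces $H^0(T)$ and $H^0(S)$ have codimensions $h^1(M)$ and $h^0(M)$
in the kernels. Therefore
\[ \dim(V/V')+\dim(W/W')\le r+m+h^0(M)+h^1(M). \]
By optimality, replacing the old pieces with the new ones cannot raise the total score.
Using \eqref{eq:codim}, \eqref{eq:ranks}, and Lemma~\ref{lem:clifford}, we get
\begin{align*}
0&\ge-(1-\eta)\bigl(r+m+h^0(M)+h^1(M)\bigr)\\
 &\qquad+\theta\bigl(r+h^1(M)\bigr)+(1-\theta)\bigl(r+h^0(M)\bigr)+\pi_\theta\rk M\\
 &\ge\eta r-m-\theta h^0(M)-(1-\theta)h^1(M)+\pi_\theta\rk M\\
 &\ge\eta r-m+\kappa\rk M.
\end{align*}
Since $\kappa>m$, it follows that $M=0$ and $r\le m/\eta<\kappa$.

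\emph{The divisor.}
Let $I\subseteq H$ be the image of $S$.
Then $(I,W')$ is a right piece with $h^0(I)\le h^0(H)$ and $\dim W'\ge\dim W-r$.
If $\rk I<\rk H$, its score would exceed that of $(H,W)$ by at least $\kappa-r>0$.
So $\rk I=\rk H$, and in particular $\rk S\ge\rk H$.
By symmetry $\rk T\ge\rk G$, and \eqref{eq:ranks} makes both of these equalities.

Hence $S\to H$ is an injection of bundles of equal rank.
Both have vanishing $H^1$, so by \eqref{eq:codim} the cokernel has length $r$.
Let $Z$ be the divisor of the determinant of this injection.
Then $\deg Z=r$ and $H(-Z)\subseteq S$.
The inclusion $H(-Z)\to H$ therefore lifts to $E$,
which means that the extension splits over $H(-Z)$.
By Serre duality, $\phi$ vanishes on $H^0(G\otimes H(-Z))$.
\end{proof}

\subsection{One divisor for the whole decoder}

\begin{pro}\label{pro:orthogonal}
We have $\dim V/a+\dim W/b\le1+\eta$.
\end{pro}

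\begin{proof}
We may assume that $G$ and $H$ are nonzero.
Put $\mathcal G=G\otimes H$ and $z=m/\eta$.
For $u\in\F^\ell$ and $v\in\F^n$, let $\phi_{u,v}$ be the composite
\[ H^0(\mathcal G)\longrightarrow H^0(L_A\otimes L_B)
   \xrightarrow{\ \dec\ }\F^{\ell\times n}
   \xrightarrow{\ C\mapsto u^\top Cv\ }\F. \]
On $V\times W$ this is $(A,B)\mapsto(u^\top A)(Bv)$, which has rank at most $m$.
So Lemma~\ref{lem:exchange} applies to every $\phi_{u,v}$.
We show that a single divisor serves them all.

For an effective divisor $Z$, let $\cD(Z)$ be the dual of $H^0(\mathcal G|_Z)$.
These spaces grow with $Z$; call the elements of their union \emph{distributions}.
A distribution acts on $H^0(\mathcal G)$.
Its \emph{support} is the least $Z$ for which it lies in $\cD(Z)$.
By Lemma~\ref{lem:exchange}, each $\phi_{u,v}$ is the action of a distribution
$\delta_{u,v}$ whose support has degree at most $z$.

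Suppose that $\deg Z\le3z$.
By Lemma~\ref{lem:positive}, the slopes of $H(-Z)$ are at least $2g+\kappa-3z$,
while those of $\omega\otimes G^\vee$ are at most $-2-\kappa$.
Since $\kappa=z/\eta>2z$,
\[ H^1(\mathcal G(-Z))^*=\Hom\bigl(H(-Z),\omega\otimes G^\vee\bigr)=0. \]
So $H^0(\mathcal G)\to H^0(\mathcal G|_Z)$ is onto,
and no nonzero element of $\cD(Z)$ acts as zero.
It follows that $\delta_{u,v}$ is unique and is bilinear in $(u,v)$.
For instance, $\delta_{u+u',v}-\delta_{u,v}-\delta_{u',v}$ acts as zero
and has support of degree at most $3z$, so it is zero.

By bilinearity, there is a least divisor $Z$ such that $\cD(Z)$ contains
every $\delta_{u,v}$.
For each point $P$ of $Z$, the pairs $(u,v)$ with $\delta_{u,v}\in\cD(Z-P)$
form a proper closed subset of $\F^\ell\times\F^n$.
Some pair avoids all of these subsets, and its distribution has support exactly $Z$.
Thus $\deg Z\le z$.

Now let $W_0=W\cap H^0(H(-Z))$.
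By Lemma~\ref{lem:positive}, its codimension in $W$ is at most
$z\rk H\le zb/\kappa=\eta b$.
Every $\phi_{u,v}$ vanishes on $V\times W_0$,
so $AB=0$ for all $A\in V$ and $B\in W_0$.
If the rows of the matrices in $V$ span a space of dimension $j$,
then $\dim V\le\ell j$ and $\dim W_0\le n(m-j)$.
Therefore $\dim V/a+\dim W_0/b\le1$.
\end{proof}

\subsection{Adding up the densities}

It remains to let $\theta$ vary. Define the \emph{redundancies}
\[ \gamma_A=\frac{h^0(L_A)+g+1}a-1,\qquad \gamma_B=\frac{h^0(L_B)+g+1}b-1. \]
Both are positive.

\begin{pro}\label{pro:redundancy}
If $g=0$, or if $\gamma_A$ and $\gamma_B$ are both less than $1-4\eta$, then
\begin{equation}\label{eq:product}
  (\gamma_A+7\sqrt\eta)(\gamma_B+7\sqrt\eta)\ge1.
\end{equation}
Consequently, $\max(\gamma_A,\gamma_B)\ge1-7\sqrt\eta$ in every genus.
\end{pro}

\begin{proof}
Put $\Lambda=\eta^{-1/2}$ and $\theta=1/(1+s)$.
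For a left piece, $(1+s)e_\theta(G,V)$ equals
\begin{equation}\label{eq:scaled}
  (1+s)(1-\eta)\dim V-h^0(G)-\bigl(\max(1,s)(g+1)+(1+s)\kappa\bigr)\rk G.
\end{equation}
For $0\le s\le\Lambda$, let $\Psi(s)$ be the maximum of \eqref{eq:scaled}
over all left pieces.
Only finitely many triples $(\dim V,h^0(G),\rk G)$ matter,
so $\Psi$ is continuous and piecewise linear.
Also $\Psi(0)=0$, because $\dim V\le h^0(G)$.

Split $[0,\Lambda]$ into finitely many intervals,
on each of which one piece is optimal.
Let $\rho_A(s)\in[0,1]$ be the value of $\dim V/a$ for that piece.
Differentiating \eqref{eq:scaled} gives $\Psi'(s)\le a\rho_A(s)$ almost everywhere.
If $s>1$ and the optimal bundle is nonzero, it gives the stronger bound
\begin{equation}\label{eq:strong}
  \Psi'(s)\le a\rho_A(s)-(g+1).
\end{equation}
The whole encoder $(L_A,\cA)$ is a piece, and $\kappa\le\eta a$.
So for $s\ge1$,
\begin{equation}\label{eq:whole}
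  \Psi(s)\ge(1+s)(1-2\eta)a-h^0(L_A)-s(g+1).
\end{equation}

Suppose that $\gamma_A<1-4\eta$.
Then the right side of \eqref{eq:whole} is positive at $s=1$.
It is also increasing, because $h^0(L_A)\ge a$ implies $g+1<(1-4\eta)a$.
So \eqref{eq:strong} holds for almost all $s>1$.
Integrating $\Psi'$ and using \eqref{eq:whole} at $s=\Lambda$, we obtain
\[ a\int_0^\Lambda(1-\rho_A)\,ds\le h^0(L_A)+g+1-a+2\eta(1+\Lambda)a. \]
If $g=0$, we use only $\Psi'\le a\rho_A$,
which adds $\Lambda-1\le\Lambda\eta a$ to the right side.
Since $\Lambda\eta=\sqrt\eta$, in either case
\begin{equation}\label{eq:left}
  \int_0^\Lambda(1-\rho_A(s))\,ds\le\gamma_A+5\sqrt\eta.
\end{equation}

Define $\rho_B$ from right pieces in the same way.
It satisfies \eqref{eq:left} with $\gamma_B$ in place of $\gamma_A$.
Replacing $s$ by $1/s$ replaces $\theta$ by $1-\theta$,
so Proposition~\ref{pro:orthogonal} says that
$\rho_A(s)+\rho_B(1/s)\le1+\eta$ for $1/\Lambda\le s\le\Lambda$. Hence
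\begin{equation}\label{eq:right}
  \int_{1/\Lambda}^\Lambda\frac{\rho_A(s)}{s^2}\,ds
  \le\int_{1/\Lambda}^\Lambda\frac{1-\rho_B(1/s)}{s^2}\,ds+\Lambda\eta
  \le\gamma_B+6\sqrt\eta.
\end{equation}
For $1/\Lambda\le\tau\le\Lambda$, add $\tau^2$ times \eqref{eq:right}
to \eqref{eq:left}. The left sides add up to at least
\[ \int_{1/\Lambda}^\Lambda\min\Bigl(1,\frac{\tau^2}{s^2}\Bigr)ds
   =2\tau-(1+\tau^2)\sqrt\eta. \]
Therefore
\[ (\gamma_A+7\sqrt\eta)+\tau^2(\gamma_B+7\sqrt\eta)\ge2\tau. \]
For all other $\tau>0$, one of the two terms on the left already exceeds $2\tau$.
Taking $\tau=1/(\gamma_B+7\sqrt\eta)$ proves \eqref{eq:product}.

Finally, if both redundancies were less than $1-7\sqrt\eta$,
then \eqref{eq:product} would apply and would fail.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Here $g=0$.
Put $\xi_A=k_A/a+\varepsilon$ and $\xi_B=k_B/b+\varepsilon$.
Since $1/a$ and $1/b$ are at most $\sqrt\eta$,
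inequality \eqref{eq:product} gives $(\xi_A-1)(\xi_B-1)\ge1$.
Equivalently, $1/\xi_A+1/\xi_B\le1$.
Because $k_A\ge a$, we have $\xi_A\le(1+\varepsilon)k_A/a$, and likewise for $B$.
Thus $a/k_A+b/k_B\le1+\varepsilon$.

By the Cauchy--Schwarz inequality,
\[ k_A+k_B\ge\frac{(\sqrt a+\sqrt b)^2}{1+\varepsilon}
   \ge\Bigl(1-\varepsilon+\frac{\varepsilon^2}2\Bigr)(\sqrt a+\sqrt b)^2. \]
The term with $\varepsilon^2$ exceeds $1$, which gives the bound on $\Kpoly$.
\end{proof}

An arbitrary linear code comes with no curve.
The next section finds one.

\section{From Workers to Curves}\label{sec:linear}

In this section $\F$ has characteristic zero and $\varepsilon<1$.
For subspaces $U$ and $U'$ of a field, $UU'$ denotes the span of their products.

\subsection{Many workers lie on one curve}

\begin{lem}\label{lem:curve}
Suppose that a linear code of threshold $K$ has at least $2^{a+b}K$ workers.
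Then there are a function field $\LL$ of a curve over $\F$ and linear encoders
$\cA\to\LL$ and $\cB\to\LL$, with images $U_A$ and $U_B$,
such that $\dim U_AU_B\le K$ and $AB$ is a linear function of $f_Af_B$.
\end{lem}

\begin{proof}
View the task of worker $s$ as the tensor $\alpha_s\otimes\beta_s\in\cA^*\otimes\cB^*$.
Let $\phi$ be one entry of $AB$, viewed as an element of the same space.
Choose a maximal set of tasks that, together with $\phi$, is linearly independent.
Any $K$ tasks have $\phi$ in their span, so this set has fewer than $K$ members.
By maximality, all tasks lie in a subspace $\Pi$ of dimension at most $K$.

The set $\{(\alpha,\beta):\alpha\otimes\beta\in\Pi\}\subseteq\F^{a+b}$
is cut out by quadrics.
By the B\'ezout inequality \cite[Proposition~2.3]{HS80},
it has at most $2^{a+b}$ irreducible components.
So one component $Y$ contains the pairs $(\alpha_s,\beta_s)$ of $K$ workers.
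Their tasks span a space of dimension at least $\ell n$, so $Y$ is not a point.
By Bertini's theorem, any finite subset of an irreducible variety of positive
dimension lies on an irreducible curve in that variety.
Take such a curve through the $K$ pairs, and let $\LL$ be its function field.

Let $f_A$ be the function $(\alpha,\beta)\mapsto\alpha(A)$ on the curve,
and let $f_B$ be $(\alpha,\beta)\mapsto\beta(B)$.
Each element of $U_AU_B$ is a linear function of $\alpha\otimes\beta\in\Pi$,
so $\dim U_AU_B\le K$.
To decode, evaluate at the $K$ pairs and use the decoder of those workers.
\end{proof}

\subsection{A small product forces small degrees}

The encoders are injective, so $\dim U_A=a$ and $\dim U_B=b$.
We use the standard inequality
\begin{equation}\label{eq:hopf}
  \dim UU'\ge\dim U+\dim U'-1
\end{equation}
for nonzero finite-dimensional subspaces of $\LL$.
It follows by comparing orders of vanishing at one point.

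\begin{lem}\label{lem:degree}
Suppose that $\dim U_AU_B\le K\le a+b+\min(a,b)-4$.
Then, after multiplying $U_A$ and $U_B$ by nonzero functions,
there are a smooth projective curve $X$ and line bundles $L_A$ and $L_B$ on it with
\[ U_A\subseteq H^0(L_A),\quad U_B\subseteq H^0(L_B),\quad
   \deg L_A\le K-b,\quad \deg L_B\le K-a. \]
\end{lem}

\begin{proof}
Rescale so that both spaces contain $1$, and let $\LL_A=\F(U_A)$.
Suppose that $U_B\not\subseteq\LL_A$.
Choose an $\LL_A$-linear map $\psi\colon\LL\to\LL_A$ with $\psi(1)=0$
and $\psi(U_B)\ne0$. By \eqref{eq:hopf},
\[ K\ge\dim U_A(U_B\cap\ker\psi)+\dim U_A\psi(U_B)\ge2a+b-2, \]
contrary to the hypothesis.
So $U_B\subseteq\LL_A$, and by symmetry the two spaces generate the same field.
Let $X$ be its smooth projective model,
and let $L_A$ and $L_B$ be the line bundles generated by $U_A$ and $U_B$.
Both linear series are base-point-free and map $X$ birationally onto its image.

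Let $f\in U_A$ be general.
Its divisor $\Gamma$ consists of $\deg L_A$ distinct points.
The uniform position theorem \cite[Chapter~III, \S1]{ACGH85} says that,
for any fixed linear series on $X$, all subsets of a general such $\Gamma$
of equal size impose equally many conditions.
Thus $U_A|_\Gamma$ and $U_B|_\Gamma$ are MDS codes.
The first has dimension $a-1$. Let $j\ge1$ be the dimension of the second.
Then, as in \cite{MZ15},
\[ \dim(U_AU_B)|_\Gamma\ge\min(\deg L_A,\ a+j-2). \]
Indeed, on any set of that many points,
each unit vector is the product of a word from each code.

Let $J\subseteq U_AU_B$ be the kernel of restriction to $\Gamma$.
It contains $fU_B$, so $\dim J\ge b$.
If $j<b$, it also contains the product of $U_A$ with the $(b-j)$-dimensional
space of sections in $U_B$ that vanish on $\Gamma$.
In that case $\dim J\ge a+b-j-1$ by \eqref{eq:hopf}.

Suppose that $\dim(U_AU_B)|_\Gamma\ge a+j-2$.
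Then $K\ge a+2b-2$ if $j=b$, and $K\ge2a+b-3$ if $j<b$.
Both contradict the hypothesis.
Hence $\dim(U_AU_B)|_\Gamma\ge\deg L_A$, and so $K\ge\deg L_A+b$.
The bound for $L_B$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $K$ be the threshold.
Since $\varepsilon\min(a,b)>3$, we may assume that $K\le a+b+\min(a,b)-4$.
Then $K\le2^{a+b}$, so Lemmas \ref{lem:curve} and~\ref{lem:degree} apply.
Extend the decoder linearly from $U_AU_B$ to $H^0(L_A\otimes L_B)$.
The result is a curve code.

We have $\deg L_A\le K-b\le2a-4$.
If $H^1(L_A)$ were nonzero, Clifford's theorem would give $h^0(L_A)\le a-1$,
which is false.
So Riemann--Roch gives
\[ h^0(L_A)+g+1=\deg L_A+2\le K-b+2. \]
The same argument applies to $L_B$. Therefore
\[ \max(\gamma_A,\gamma_B)\le\frac{K-a-b+2}{\min(a,b)}. \]
By Proposition~\ref{pro:redundancy}, the left side is at least $1-7\sqrt\eta$.
Since $\sqrt\eta\min(a,b)>2$, we conclude that
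$K\ge a+b+(1-\varepsilon)\min(a,b)$.
\end{proof}

\section{Conclusions and Discussion}\label{sec:conclusion}

For long products, a code that tolerates arbitrarily many stragglers cannot stay
near the bilinear rank.
Table~\ref{tab:compare} lists the leading terms for three aspect ratios.
In the limit considered there, the best polynomial code exceeds the rank by the factor
\[ 1+\frac{2\sqrt{\ell n}}{\ell+n}. \]
This factor is largest when the output is square.

\begin{table}[ht]
\caption{Leading terms divided by $\ell m$, as $m\to\infty$ and then $\ell\to\infty$.
The column for $\Klin$ assumes characteristic zero.}\label{tab:compare}
\begin{tabular}{ccccc}
\toprule
shape & $R$ & $\Klin$ & $\Kpoly$ & $2R-1$\\
\midrule
$n=\ell$  & $2$  & between $3$ and $4$   & $4$  & $4$\\
$n=4\ell$ & $5$  & between $6$ and $9$   & $9$  & $10$\\
$n=9\ell$ & $10$ & between $11$ and $16$ & $16$ & $20$\\
\bottomrule
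\end{tabular}
\end{table}

This bears on the approach of \cite{WD20}.
Take $\ell=n$ in the range of Corollary~\ref{cor:gap}, in characteristic zero.
Start from any fast algorithm and keep appending parity checks of any design.
The threshold must eventually reach $(3/2-\delta)R$.

Three questions remain open.

First, is $\Klin$ asymptotically equal to $\Kpoly$?
Theorem~\ref{thm:poly}(b) concerns the interpolation degree.
A code whose product space has gaps, or one built on a curve of higher genus,
is covered only by Theorem~\ref{thm:linear}.
Our proof of that theorem stops at $a+b+\min(a,b)$
because Lemma~\ref{lem:degree} does.

Second, how many workers are needed before the loss sets in?
The exponential number in Theorem~\ref{thm:linear} comes only from counting
components in Lemma~\ref{lem:curve}.
That theorem says nothing about codes with few spare workers or about random stragglers.

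Third, what happens when $\ell=m=n$?
Our lower bounds hold for every $m$, but we compare them with the rank only for
very large $m$, and the constants in this paper are far from practical sizes.
For square matrices, the ratio in \eqref{eq:YMA} is still undetermined.

\end{document}
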